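\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate,cite}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Wu}{\mathsf{W}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\ep}{\varepsilon}
\newcommand{\vp}{\varphi}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\numberwithin{equation}{section}
\title{Mean-Field Stability and Uniform Log-Sobolev Inequalities for Non-Gradient Particle Systems and the Time-Discrete Random Batch Method}
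\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study $N$ particles in $\R^d$ driven by additive noise, a drift force and a mean-field pair force. The drift force is dissipative at large distances, the pair force is bounded, and both have bounded first and second derivatives. Neither has to be a gradient and the interaction does not have to be small, so the invariant distribution has in general no formula. We prove that it satisfies a log-Sobolev inequality uniformly in $N$ if and only if the McKean--Vlasov limit has an equilibrium that is globally exponentially stable in a Wasserstein sense. The same condition is equivalent to a log-Sobolev inequality for the invariant distribution of the time-discrete random batch method, uniformly in $N$, the batch size and all sufficiently small time steps. Under this condition the method converges to its own invariant distribution in relative entropy at a uniform rate. For these systems it also follows that uniform ergodicity in the Wasserstein-1 distance implies uniform ergodicity in entropy.
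\end{abstract}

\section{Introduction}
The statistical properties of an interacting particle system (IPS) are encoded in its invariant distribution. If the forces derive from an energy, this distribution is a Gibbs measure and can be studied through its density. If the forces are rotational or non-reciprocal, it is a non-equilibrium steady state, known only through the dynamics. The invariant distribution of a numerical scheme is usually of the second kind, even when the forces are gradients.

We consider the IPS
\begin{equation}\label{IPS}
\d X_t^i=\bigg(b(X_t^i)+\frac1{N-1}\sum_{j\ne i}K(X_t^i-X_t^j)\bigg)\d t+\sqrt2\,\d W_t^i,\qquad i=1,\dots,N,
\end{equation}
where $b,K:\R^d\to\R^d$ and the $W^i$ are independent Wiener processes. Any other positive diffusion coefficient reduces to $\sqrt2$ by a change of time. The mean-field limit is the McKean--Vlasov process (MVP)
\begin{equation}\label{MVP}
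\d\bar X_t=\big(b+K*\Law(\bar X_t)\big)(\bar X_t)\,\d t+\sqrt2\,\d W_t.
\end{equation}
We write $\nu p_t$ and $\mu\bar p_t$ for the laws of \eqref{IPS} and \eqref{MVP} started from $\nu$ and $\mu$, and $\pi_N$ for the invariant distribution of \eqref{IPS}.

The random batch method of Jin, Li and Liu \cite{JLL} simulates \eqref{IPS} at a cost of $O(Np)$ per step. Let $p\ge2$ divide $N$. At step $k$, the indices are divided into batches of size $p$, uniformly at random and independently of everything else. Put $a_{ij}^k=1/(p-1)$ if $i\ne j$ share a batch, and $a^k_{ij}=0$ otherwise. With time step $\tau$ and independent standard Gaussian vectors $\xi_k^i$, the discrete random batch interacting particle system (discrete RB--IPS) is
\begin{equation}\label{RB}
Y_{k+1}^i=Y_k^i+\tau B_k^i(Y_k)+\sqrt{2\tau}\,\xi_k^i,\qquad
B_k^i(x)=b(x^i)+\sum_ja_{ij}^kK(x^i-x^j).
\end{equation}
We denote its transition kernel by $Q$ and its invariant distribution by $\tilde\pi=\tilde\pi_{N,p,\tau}$. The case $p=N$ is the Euler--Maruyama scheme.

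Ye and Zhou \cite{YZ} bounded the long-time error of \eqref{RB}, for small interactions, by a triangle inequality framework. Its input is geometric ergodicity of \eqref{IPS} with constants independent of $N$. They describe two routes to such ergodicity. Reflection coupling \cite{Eberle} gives it in the Wasserstein-1 distance. A log-Sobolev inequality gives it in relative entropy, which their framework cannot use because it is not a metric. They also ask whether the scheme itself converges at a rate independent of $N$. This leads to two questions.
\begin{enumerate}
\item Without a Gibbs formula, when does $\pi_N$ satisfy a log-Sobolev inequality uniformly in $N$, and how is this related to ergodicity in a metric?
\item Does the inequality survive time discretization and random batches, with a time step that does not shrink as $N$ grows?
\end{enumerate}

Let $\Wu_q$ be the Wasserstein distance for the Euclidean norm, and let $\P_2$ denote the distributions with finite second moment. On $\R^{Nd}$ we also use the normalized distance $\W_q$, defined by the cost $\frac1N\sum_i|x^i-y^i|^q$, so that $\W_2=\Wu_2/\sqrt N$. Relative entropy is denoted by $H$. We call the MVP \emph{stable} if there are $\bar\pi\in\P_2(\R^d)$ and $C,\beta>0$ such that
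\begin{equation}\label{stable}
\Wu_1(\mu\bar p_t,\bar\pi)\le Ce^{-\beta t}\,\Wu_2(\mu,\bar\pi),\qquad\forall\mu\in\P_2(\R^d),\ t\ge0.
\end{equation}
This condition concerns a single deterministic equation on $\R^d$. Taking $\mu=\bar\pi$ shows that $\bar\pi$ is invariant.

Our results hold under Assumption \ref{as}: $b$ is dissipative at large distances, and $\nabla b,\nabla^2b,K,\nabla K,\nabla^2K$ are bounded.
\begin{enumerate}
\item \textbf{(Theorem \ref{thm:equiv}) The distributions $\pi_N$ satisfy a log-Sobolev inequality uniformly in $N$ if and only if the MVP is stable.}

Both properties are equivalent to uniform geometric ergodicity of the IPS in entropy, and to the same in $\W_2$. Uniform geometric ergodicity in $\W_1$ implies all of them.

\item \textbf{(Theorem \ref{thm:LSI}) If the MVP is stable, then $\tilde\pi$ satisfies a log-Sobolev inequality uniformly in $N$, $p$ and $\tau\le\tau_0$.}

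The threshold $\tau_0$ depends on neither $N$ nor $p$. The converse also holds.

\item \textbf{(Corollary \ref{cor:sampling}) If the MVP is stable and $\tau\le\tau_0$, the discrete RB--IPS converges in entropy at a uniform rate:}
\[
H(\nu Q^n|\tilde\pi)\le e^{-2\lambda n\tau}H(\nu|\tilde\pi).
\]
Moreover, stationary time averages of empirical Lipschitz observables have Gaussian tails at the scale $(Nn\tau)^{-1/2}$.
\end{enumerate}

Section 2 reviews earlier work and proves the abstract lemma behind these results. Section 3 treats the discrete RB--IPS. Section 4 passes to the IPS and proves the converse statements. The proofs of the auxiliary lemmas are in the Appendix.

\section{Triangle inequality for log-Sobolev inequalities}
We say that $\mu$ satisfies $\LS(A)$ if
\[
\Ent_\mu f:=\mu(f\log f)-\mu(f)\log\mu(f)\le A\,\mu\big(|\nabla f|^2/f\big)
\]
for all $f\in C_b^1$ with $\inf f>0$. This property passes to weak limits, and the Gaussian with covariance $2sI$ satisfies $\LS(s)$. By the Otto--Villani theorem and Herbst's argument \cite{OV,BGL}, $\LS(A)$ implies
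\begin{equation}\label{OV}
\Wu_2^2(\nu,\mu)\le4A\,H(\nu|\mu),\qquad
\log\mu(e^F)\le\mu(F)+A\,\Lip(F)^2.
\end{equation}

\subsection{A review of earlier work}
For Gibbs measures on a lattice, Stroock and Zegarlinski \cite{SZ} identified uniform log-Sobolev inequalities with a mixing condition. For mean-field Gibbs measures, uniform inequalities are known under convexity \cite{Malrieu}, weak interaction \cite{GLWZ}, flat convexity \cite{SW,CNZ}, and convexity of a coarse-grained free energy \cite{BBD}. Delgadino, Gvalani, Pavliotis and Smith \cite{DGPS} conjectured that the constant is governed by the mean-field limit; see \cite{M26,MFL} for recent work on this question. These works rely on the explicit density.

Without a density, the Bakry--\'Emery argument still applies when the drift is uniformly contractive. Beyond that case, Monmarch\'e \cite{M23} obtained $\Wu_2$ contraction and Poincar\'e inequalities at high temperature, including for weakly interacting particles. Liu, Majka and Monmarch\'e \cite{LMM} extended this to Euler schemes. Monmarch\'e and Wang \cite{MW} proved log-Sobolev inequalities for non-equilibrium steady states of a given diffusion, and Lu \cite{Lu} treated boundary-driven oscillator chains. These are the closest results that we know. We are not aware of a uniform-in-$N$ log-Sobolev inequality for \eqref{IPS} with general non-gradient forces, even under the smallness condition of \cite{YZ}. Delarue and Tse \cite{DT} used stability of the limit equation in place of smallness for a different purpose, namely weak propagation of chaos.

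For the random batch method with small interaction, uniform ergodicity in $\W_1$ of the time-continuous version was proved in \cite{JLYZ}. Relative entropy estimates with respect to the mean-field law were obtained in \cite{HJL}.

\subsection{Main lemma for the log-Sobolev inequality}
Let $P$ be a Markov kernel on $\R^D$ with positive densities that maps $C_b^1$ to itself, and write $P_x=\delta_xP$. For $A\ge1$, we call $P$ \emph{$A$-regular} if for all $x,y$ and $f$,
\begin{equation}\label{regular}
P_x\text{ satisfies }\LS(A),\qquad|\nabla Pf|\le A\,P|\nabla f|,\qquad
\int\frac{\d P_x}{\d P_y}\,\d P_x\le e^{A|x-y|^2}.
\end{equation}
These are finite-time properties. By Jensen's inequality and the joint convexity of $H$, the last one gives
\begin{equation}\label{logHarnack}
H(\nu P|\nu'P)\le A\,\Wu_2^2(\nu,\nu').
\end{equation}

\begin{lemma}\label{lem:main}
Let $P$ be $A$-regular with an invariant distribution $\pi\in\P_2(\R^D)$. Suppose that
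\begin{equation}\label{almost}
\Wu_2(\nu P,\pi)\le\tfrac12\Wu_2(\nu,\pi)+\ep,\qquad\forall\nu\in\P_2(\R^D),
\end{equation}
where $32A\ep^2\le1$. Then $\pi$ satisfies $\LS(C_A)$, where $C_A$ depends only on $A$.
\end{lemma}

\begin{proof}
Let $f\in C_b^1$ with $\inf f>0$ and $\pi(f)=1$, and write $I(f)=\pi(|\nabla f|^2/f)$. Define
\[
f_k=P^kf,\quad\nu_k=f_k\pi,\quad w_k=\Wu_2(\nu_k,\pi),\quad c_k=\Ent_\pi f_k-\Ent_\pi f_{k+1}.
\]
The tilted kernel $S^k_x(\d y)=f_k(y)P_x(\d y)/f_{k+1}(x)$ satisfies $\nu_{k+1}S^k=\nu_k$. Invariance of $\pi$ gives
\[
c_k=\int\Ent_{P_x}f_k\,\pi(\d x)=\int H(S_x^k|P_x)\,\nu_{k+1}(\d x).
\]
By \eqref{regular} and the Cauchy--Schwarz inequality, $I(f_{k+1})\le A^2I(f_k)$. Therefore
\begin{equation}\label{ck}
c_k\le A^{2k+1}I(f),\qquad\sum_{k\ge0}c_k\le\Ent_\pi f.
\end{equation}

Applying \eqref{OV} to each $P_x$ gives $\Wu_2^2(\nu_k,\nu_{k+1}P)\le4Ac_k$. The triangle inequality and \eqref{almost} then give
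\[
w_k\le2\sqrt{Ac_k}+\tfrac12w_{k+1}+\ep.
\]
The sequence $w_k$ is bounded because $f_k\le\sup f$. Iterating and using Cauchy--Schwarz, we obtain
\begin{equation}\label{w1}
w_1^2\le32A\sum_{k\ge1}2^{-k}c_k+8\ep^2.
\end{equation}

For any distribution $S$, the variational formula for entropy yields
\[
H(S|P_y)=H(S|P_x)+S\Big(\log\frac{\d P_x}{\d P_y}\Big)\le2H(S|P_x)+A|x-y|^2.
\]
Take $S=S_x^0$ and integrate over an optimal coupling of $\nu_1$ and $\pi$. By joint convexity and \eqref{w1},
\[
\Ent_\pi f=H(\nu_1S^0|\pi P)\le2c_0+32A^2\sum_{k\ge1}2^{-k}c_k+8A\ep^2.
\]
By \eqref{ck}, the terms with $2^k\ge64A^2$ contribute at most $\frac12\Ent_\pi f$, and the remaining $c_k$ contribute at most $C_AI(f)$. Hence $\Ent_\pi f\le C_AI(f)+\frac12$. By homogeneity and approximation,
\begin{equation}\label{defective}
\Ent_\pi(u^2)\le4C_A\pi(|\nabla u|^2)+\tfrac12\pi(u^2)
\end{equation}
for every bounded Lipschitz $u$.

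If $\pi(u\ne0)\le\frac12$, Jensen's inequality gives $\Ent_\pi(u^2)\ge\pi(u^2)\log2$. Since $\log2>\frac12$, applying \eqref{defective} to the positive and negative parts of $u$ minus its median yields a Poincar\'e inequality. Rothaus' inequality \cite{BGL},
\[
\Ent_\pi(u^2)\le\Ent_\pi\big((u-\pi(u))^2\big)+2\Var_\pi u,
\]
now removes the last term of \eqref{defective}.
\end{proof}

The recursion for $w_k$ follows the idea of Marton \cite{Marton} and of Djellout, Guillin and Wu \cite{DGW}, who derive transport inequalities from contraction. The use of a Harnack inequality, here the last condition in \eqref{regular}, to reach a log-Sobolev inequality goes back to F.-Y.~Wang \cite{Wang97}; see also \cite{MW}. What matters for us is that Lemma \ref{lem:main} involves neither the dimension nor an exponential moment of $\pi$.

\subsection{Application to the particle system}
We apply the lemma with $P=Q^m$, where $m\tau$ is a large fixed time. The difficulty is that \eqref{almost} is stated in the unnormalized distance. Comparing the scheme with independent copies of the MVP costs $O(\sqrt{N\tau}+1)$ in this distance. That is affordable only for configurations at a distance of order $\sqrt N$.

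For nearby configurations we compare derivatives with respect to the initial point instead. Along each mean-field trajectory, the derivative splits into a small part and a part orthogonal to gradients. The second part may be large, but a leave-one-out argument shows that the interacting system hardly detects it. The resulting error is proportional to the initial displacement, however small that displacement is.

\section{Log-Sobolev inequality for the discrete RB--IPS}
The following assumption is in force from now on.

\begin{assumption}\label{as}
The forces $b,K$ are of class $C^2$, and $\nabla b,\nabla^2b,K,\nabla K,\nabla^2K$ are bounded. There are $\alpha,\theta>0$ such that
\begin{equation}\label{diss}
(x-y)\cdot(b(x)-b(y))\le\theta-\alpha|x-y|^2,\qquad\forall x,y\in\R^d.
\end{equation}
\end{assumption}

The constants $C,c>0$ depend only on $d,b,K$ and, where stability is assumed, on the constants in \eqref{stable}. A constant $C_T$ may also depend on a time $T$. We always take $\tau\le1$ below a threshold depending only on $d,b,K$. The $L^q$ norm of a random variable is written $\|\cdot\|_q$.

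The matrix $a^k$ is symmetric and stochastic, and $\E a^k_{ij}=1/(N-1)$ for $i\ne j$. Consequently $B_k$ is Lipschitz on $\R^{Nd}$ with a constant $L$ independent of $N$, $p$ and the batches. If the random vectors $R_j$ are independent of $a^k$, then Jensen's inequality gives
\begin{equation}\label{jensen}
\Big\|\sum_ja^k_{ij}R_j\Big\|_2^2\le\frac1{N-1}\sum_{j\ne i}\|R_j\|_2^2.
\end{equation}

\subsection{Regularity in finite time}
Let $Q_s$ be the kernel of $x\mapsto x+\tau B_0(x)+\sqrt{2s}\,\xi_0$, so that $Q_\tau=Q$.

\begin{lemma}\label{lem:regular}
If $\mu$ satisfies $\LS(A)$ and $s\in[\tau/2,\tau]$, then $\mu Q_s$ satisfies $\LS((1+L\tau)^2A+C\tau)$. For $T\ge1$ and $m=\lceil T/\tau\rceil$, the kernel $Q^m$ is $C_T$-regular.
\end{lemma}

One step of the scheme is a mixture of Gaussians indexed by the batch divisions, and it has no product structure. The proof, given in the Appendix, controls this mixture by the entropy inequality for random transpositions.

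\subsection{Contraction in fixed dimension}
We use the following standard fact, which underlies Kuwada's duality \cite{Kuwada}. If $(\mu_r)_{r\in[0,1]}$ is a weakly continuous curve in $\P_2$, then
\begin{equation}\label{dual}
\Big|\frac{\d}{\d r}\mu_r(f)\Big|\le\ell\,\|\nabla f\|_{L^2(\mu_r)}\ \text{ for all $r$ and }f\in C_c^\infty
\quad\Longrightarrow\quad\Wu_2(\mu_0,\mu_1)\le\ell.
\end{equation}
Indeed, the Riesz theorem provides a velocity field for the continuity equation, and \cite[Theorem 8.3.1]{AGS} applies.

\begin{lemma}\label{lem:fixed}
Let $F_k:\R^D\to\R^D$ be $C^1$, $L$-Lipschitz vector fields satisfying \eqref{diss}, and let $\tau\le\min\{1,\alpha/L^2\}$. For $z,v\in\R^D$ and bounded vector fields $\phi_k$, define
\begin{align}
Z_{k+1}&=Z_k+\tau F_k(Z_k)+\sqrt{2\tau}\,\xi_k,&Z_0&=z,\label{euler}\\
\zeta_{k+1}&=\zeta_k+\tau\nabla F_k(Z_k)\zeta_k+\tau\phi_k(Z_k),&\zeta_0&=v.\label{tangent}
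\end{align}
There are $C,c>0$, depending only on $D,L,\alpha,\theta$, such that for all $n$ and $f\in C_b^1$,
\begin{equation}\label{forced}
\big|\E[\zeta_n\cdot\nabla f(Z_n)]\big|\le C\Big(e^{-cn\tau}|v|+\tau\sum_{k<n}e^{-c(n-k)\tau}\|\phi_k\|_\infty\Big)\|\nabla f(Z_n)\|_2.
\end{equation}
If $Z'$ is another such chain, with data $z',F_k'$, then
\begin{equation}\label{twochains}
\Wu_2(\Law Z_n,\Law Z_n')\le C\Big(e^{-cn\tau}|z-z'|+\tau\sum_{k<n}e^{-c(n-k)\tau}\|F_k-F_k'\|_\infty\Big).
\end{equation}
\end{lemma}

The proof is in the Appendix. Unlike the estimates of \cite{M23,LMM}, it needs no high-temperature condition.

Since $K$ is bounded, the lemma applies to the fields $b+K*\mu$ on $\R^d$, uniformly in $\mu$. Given the batches, it also applies to the fields $B_k$ on $\R^{Nd}$, with $\alpha/2$ and $CN$ in place of $\alpha$ and $\theta$. Averaging over the batches gives
\begin{equation}\label{fixedN}
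\Wu_2(\nu Q^n,\nu'Q^n)\le C_Ne^{-c_Nn\tau}\Wu_2(\nu,\nu'),
\end{equation}
with constants that depend on $N$ but not on $p$ or $\tau$. In particular, $Q$ has a unique invariant distribution $\tilde\pi$ in $\P_2(\R^{Nd})$.

\subsection{Contraction uniform in the number of particles}
In this subsection the MVP is stable. Fix $T\ge2$ and set
\[
m=\lceil T/\tau\rceil,\quad m_1=\lceil1/\tau\rceil,\quad\eta=\sqrt\tau+\frac1{\sqrt N},\quad
\mu_x=\frac1N\sum_i\delta_{x^i},\quad g(x)=\Wu_2(\mu_x,\bar\pi).
\]
The function $g$ is symmetric and $N^{-1/2}$-Lipschitz.

Let $Y$ solve \eqref{RB} with $Y_0=x$. Given $\mu\in\P_2(\R^d)$, define the \emph{reference particles}
\begin{equation}\label{ref}
Z_{k+1}^i=Z_k^i+\tau\big(b+K*(\mu\bar p_{k\tau})\big)(Z_k^i)+\sqrt{2\tau}\,\xi_k^i,\qquad Z_0^i=x^i.
\end{equation}
Each $Z^i$ is a function of its own noise $\xi^i=(\xi_k^i)_k$ alone. The next three lemmas are proved in the Appendix.

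\begin{lemma}\label{lem:position}
Let $\varrho=\Wu_2(\mu_x,\mu)+\eta\,(1+\Wu_2(\mu,\bar\pi))$. For all $i,j$ and $k\le m$, almost surely,
\[
\E\big[|Y_k^j-Z_k^j|^2\,\big|\,\xi^i\big]\le C_T\varrho^2.
\]
\end{lemma}

\begin{lemma}\label{lem:tangent}
Take $\mu=\bar\pi$. For $0\ne v\in\R^{Nd}$, let $V_k$ be the derivative of $Y_k$ with respect to $x$ in the direction $v$. Put $\bar v=|v|/\sqrt N$ and $u_i=|v^i|+\bar v$. There are deterministic vector fields $\phi_k$ on $\R^d$, with $\|\phi_k\|_\infty\le Ce^{-\beta k\tau}\bar v$, for which the solutions $\zeta^i$ of \eqref{tangent} along $Z^i$, with $\zeta_0^i=v^i$, satisfy
\[
|\zeta_k^i|\le C_Tu_i,\qquad\|V_k^i-\zeta_k^i\|_2\le C_T(g(x)+\eta)\,u_i,\qquad k\le m.
\]
\end{lemma}

\begin{lemma}\label{lem:smooth}
Let $f\in C_b^1(\R^{Nd})$ and $F=Q^{m_1}f$. There are functions $\Gamma_i\ge0$ such that $\sum_i\Gamma_i\le CQ^{m_1}|\nabla f|^2$ and
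\[
|\nabla_iF(y+h)-\nabla_iF(y)|\le C|h|e^{C|h|^2}\,\Gamma_i(y)^{1/2},\qquad\forall y,h\in\R^{Nd}.
\]
\end{lemma}

\begin{theorem}\label{thm:contract}
Under Assumption \ref{as}, suppose that the MVP is stable. For $x,y\in\R^{Nd}$ and $r=|x-y|/\sqrt N$,
\begin{align}
\W_2(\delta_xQ^m,\delta_yQ^m)&\le(Ce^{-cT}+C_T\eta)\,(r+g(y))+C_T\eta,\label{macro}\\
\W_2(\delta_xQ^m,\delta_yQ^m)&\le\big(Ce^{-cT}+C_T(r+g(y)+\eta)\big)\,r.\label{micro}
\end{align}
\end{theorem}

\begin{proof}
For \eqref{macro}, use the reference particles with $\mu=\mu_x$ for the initial point $x$, and with $\mu=\mu_y$ for $y$. By Lemma \ref{lem:position}, these replacements cost at most $C_T\eta(1+g(x)+g(y))$ in $\W_2$. By \eqref{stable},
\[
\|K*(\mu_x\bar p_t-\mu_y\bar p_t)\|_\infty\le Ce^{-\beta t}(g(x)+g(y)).
\]
Applying \eqref{twochains} to each particle, we see that the two product laws are within $Ce^{-cT}(r+g(x)+g(y))$ in $\W_2$. Since $g(x)\le g(y)+r$, this proves \eqref{macro}.

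On the segment from $y$ to $x$ we have $g\le g(y)+r$. By \eqref{dual}, the bound \eqref{micro} therefore follows once we show, for every $x$ and $f\in C_b^1$, that
\begin{equation}\label{grad}
|\nabla Q^mf(x)|\le\big(Ce^{-cT}+C_T\varrho\big)\,G,
\end{equation}
where $\varrho=g(x)+\eta$ and $G=(Q^m|\nabla f|^2(x))^{1/2}$. Put $n=m-m_1$ and $F=Q^{m_1}f$, and use the notation of Lemma \ref{lem:tangent}. Then
\[
v\cdot\nabla Q^mf(x)=\E[V_n\cdot\nabla F(Y_n)],\qquad\|\nabla F(Y_n)\|_2\le CG,\qquad\sum_iu_i^2\le4|v|^2.
\]

\emph{Step 1: splitting the derivative.} By \eqref{forced} and the decay of $\phi_k$, the functional $\nabla\vp\mapsto\E[\zeta_n^i\cdot\nabla\vp(Z_n^i)]$ has norm at most $Ce^{-cT}u_i$ in $L^2(\Law Z_n^i)$. The Riesz theorem gives a vector field $w_i$ with $\|w_i(Z_n^i)\|_2\le Ce^{-cT}u_i$ such that $\chi_i=\zeta_n^i-w_i(Z_n^i)$ satisfies
\begin{equation}\label{orth}
\E[\chi_i\cdot\nabla\vp(Z_n^i)]=0,\qquad\forall\vp\in C_b^1(\R^d).
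\end{equation}
The variable $\chi_i$ is a function of $\xi^i$ alone, and $\|\chi_i\|_2\le C_Tu_i$. By Lemma \ref{lem:tangent} and Cauchy--Schwarz,
\begin{equation}\label{step1}
\Big|v\cdot\nabla Q^mf(x)-\sum_i\E[\chi_i\cdot\nabla_iF(Y_n)]\Big|\le(Ce^{-cT}+C_T\varrho)\,|v|\,G.
\end{equation}

\emph{Step 2: leaving one particle out.} Fix $i$. Let $\hat Y$ solve \eqref{RB} from $x$ with the same batches and noises, except that $\xi^i$ is replaced by zero. Define $h_i\in\R^{Nd}$ by requiring that $Y_n+h_i$ have $i$-th block $Z_n^i$ and $j$-th block $\hat Y_n^j$ for $j\ne i$. Since $\hat Y$ is independent of $\xi^i$, \eqref{orth} gives
\begin{equation}\label{cancel}
\E[\chi_i\cdot\nabla_iF(Y_n+h_i)]=0.
\end{equation}

For $j\ne i$, put $e_k^j=|\hat Y_k^j-Y_k^j|$ and $\omega^j=\tau\sum_{k<n}a_{ji}^k$. Because $K$ is bounded, for $n'\le n$,
\[
e_{n'}^j\le C\tau\sum_{k<n'}\Big(e_k^j+\sum_{l\ne i}a_{jl}^ke_k^l\Big)+C\omega^j.
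\]
Each $a^k$ has operator norm at most one, so Gronwall's inequality gives $|e_n|\le C_T|\omega|$ in the Euclidean norm. Now $|\omega|\le\sum_j\omega^j=n\tau$, and independence of the batch divisions gives
\[
\E|\omega|^2\le n\tau^2+\frac{(n\tau)^2}{N-1}.
\]
The vector $\omega$ is independent of $\xi^i$. The remaining block $Z_n^i-Y_n^i$ of $h_i$ is controlled by Lemma \ref{lem:position}. It is also bounded by $C_T$, since $b$ is Lipschitz and $K$ is bounded. Hence
\begin{equation}\label{hi}
|h_i|\le C_T,\qquad\E\big[|h_i|^2\,\big|\,\xi^i\big]\le C_T\varrho^2.
\end{equation}

\emph{Step 3: summation.} By \eqref{cancel}, \eqref{hi} and Lemma \ref{lem:smooth},
\[
\big|\E[\chi_i\cdot\nabla_iF(Y_n)]\big|\le C_T\,\E\big[|\chi_i|\,|h_i|\,\Gamma_i(Y_n)^{1/2}\big]
\le C_T\varrho\,u_i\,\big(\E\Gamma_i(Y_n)\big)^{1/2}.
\]
Since $\sum_i\E\Gamma_i(Y_n)\le CG^2$, the sum over $i$ is at most $C_T\varrho|v|G$. Together with \eqref{step1}, this proves \eqref{grad}.
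\end{proof}

\subsection{Log-Sobolev inequality and sampling in long time}
\begin{theorem}\label{thm:LSI}
Under Assumption \ref{as}, suppose that the MVP is stable. There are $\tau_0,C>0$ such that $\tilde\pi_{N,p,\tau}$ satisfies $\LS(C)$ for every $N$, every $p\ge2$ dividing $N$, and every $\tau\le\tau_0$.
\end{theorem}

\begin{proof}
Fix $T$ so that $Ce^{-cT}\le1/16$ in Theorem \ref{thm:contract}, and let $M\ge1$ bound the constants $C_T$ there. Put $P=Q^m$ and $\delta=1/(16M)$. By Lemma \ref{lem:regular}, $P$ is $A$-regular with $A$ independent of $N,p,\tau$.

We first take $N$ large and $\tau$ small, so that $\eta\le\delta^2$ and hence $M\eta\le\delta/16$. If $r$ and $g(y)$ are both at most $\delta$, the right side of \eqref{micro} is at most $r/4$. Otherwise we use \eqref{macro}, whose right side is at most $(r+g(y))/8+\delta/16$. In all cases,
\[
\W_2(P_x,P_y)\le\frac r2+g(y)\mathbf 1_{\{g(y)>\delta\}}.
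\]
Integration over an optimal coupling of $\nu$ and $\tilde\pi$ gives \eqref{almost} with
\begin{equation}\label{eps}
\ep^2=N\int_{\{g>\delta\}}g^2\,\d\tilde\pi.
\end{equation}

To bound \eqref{eps}, we establish a drift inequality for $g$. Given $x$ and $y$, relabel the particles of $y$ so that $r=\Wu_2(\mu_x,\mu_y)\le g(x)+g(y)$. This changes neither $g(y)$ nor $Pg(y)$. Then \eqref{macro} yields
\[
Pg(x)\le Pg(y)+\tfrac18\big(g(x)+2g(y)\big)+M\eta.
\]
Integrate over $y\sim\bar\pi^{\otimes N}$. By the law of large numbers in $\Wu_2$, we have $\gamma_N:=\bar\pi^{\otimes N}(g)\to0$. For this random initial point and $\mu=\bar\pi$, the reference particles $Z_m^i$ are independent Euler approximations of the stationary MVP. Their common law is within $C_T\sqrt\tau$ of $\bar\pi$ in $\Wu_2$. Lemma \ref{lem:position} thus gives $\bar\pi^{\otimes N}(Pg)\le C_T(\gamma_N+\eta)$. Consequently there are $N_0,\tau_0$ such that
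\[
Pg\le\tfrac12g+\tfrac14\delta\qquad\text{for }N\ge N_0,\ \tau\le\tau_0.
\]

For $\lambda>0$, let $\Lambda_k=\log P^k(e^{\lambda g})(0)$. By \eqref{OV} for $P_x$ and Jensen's inequality,
\[
\Lambda_{k+1}\le\tfrac12\Lambda_k+\tfrac14\lambda\delta+A\lambda^2/N.
\]
By \eqref{fixedN}, the chain started at the origin converges weakly to $\tilde\pi$. Hence $\log\tilde\pi(e^{\lambda g})\le\lambda\delta/2+2A\lambda^2/N$. Optimizing in $\lambda$ gives
\[
\tilde\pi(g>s)\le\exp\big(-Ns^2/(32A)\big),\qquad s\ge\delta.
\]
So \eqref{eps} tends to zero as $N\to\infty$, uniformly in $p$ and $\tau\le\tau_0$. After increasing $N_0$, Lemma \ref{lem:main} proves the theorem for $N\ge N_0$.

For each of the finitely many $N<N_0$, \eqref{fixedN} gives \eqref{almost} with $\ep=0$ at a time depending only on $N$. Lemmas \ref{lem:regular} and \ref{lem:main} apply again.
\end{proof}

\begin{corollary}\label{cor:sampling}
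Under the assumptions of Theorem \ref{thm:LSI}, there are $C,\lambda>0$ such that the following hold for all $N$, $p$, $\tau\le\tau_0$ and $\nu\in\P_2(\R^{Nd})$.
\begin{enumerate}
\item $H(\nu Q^n|\tilde\pi)\le e^{-2\lambda n\tau}H(\nu|\tilde\pi)$. If $n\tau\ge1$, also $H(\nu Q^n|\tilde\pi)\le Ce^{-2\lambda n\tau}\Wu_2^2(\nu,\tilde\pi)$.
\item $\W_2(\nu Q^n,\tilde\pi)\le Ce^{-\lambda n\tau}\W_2(\nu,\tilde\pi)$ and $\W_2(\tilde\pi,\pi_N)\le C\sqrt\tau$.
\item If $Y_0\sim\tilde\pi$ and $\Lip(F)\le N^{-1/2}$, then for all $r>0$ and $n\ge1$,
\[
\mathbb P\bigg(\Big|\frac1n\sum_{k<n}F(Y_k)-\pi_N(F)\Big|\ge r+C\sqrt\tau\bigg)\le2e^{-Nn\tau r^2/C}.
\]
\end{enumerate}
\end{corollary}

The proof is in the Appendix.

\begin{remark}\leavevmode
\begin{enumerate}
\item Suppose that $\nu$ has second moment $O(N)$. By Pinsker's inequality, the joint law of all the particles is then within $\ep$ of $\tilde\pi$ in total variation after time $O(\log(N/\ep))$.
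\item The third statement covers $F(x)=\frac1N\sum_i\vp(x^i)$ for any $1$-Lipschitz $\vp$.
\item The order $\sqrt\tau$ of the bias comes from the strong error estimate of \cite{YZ}. We do not claim that it is optimal.
\end{enumerate}
\end{remark}

\section{Log-Sobolev inequality for the IPS and stability of the MVP}
We use three standard consequences of Assumption \ref{as}. The IPS has a unique invariant distribution $\pi_N$. The one-particle fourth moments of $\pi_N$ and of $\delta_0\bar p_t$ are bounded uniformly in $N$ and $t$. Finally, propagation of chaos \cite{Sznitman} gives
\begin{equation}\label{chaos}
\W_2\big(\mu^{\otimes N}p_t,(\mu\bar p_t)^{\otimes N}\big)\le C_t/\sqrt N.
\end{equation}
In addition, letting $\tau\to0$ with $p=N$ in Lemma \ref{lem:regular} shows, for $T\ge1$, that $\delta_xp_T$ satisfies $\LS(C_T)$ and that $p_T$ satisfies \eqref{logHarnack} with $A=C_T$.

\subsection{Equivalent forms of uniform ergodicity}
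\begin{theorem}\label{thm:equiv}
Under Assumption \ref{as}, the following are equivalent. In each statement the positive constants do not depend on $N$, $\nu$ or $t$.
\begin{enumerate}[\upshape(a)]
\item The MVP is stable in the sense of \eqref{stable}.
\item There are $\tau_0,C$ such that $\tilde\pi_{N,p,\tau}$ satisfies $\LS(C)$ for all $N$, $p$ and $\tau\le\tau_0$.
\item There is $C$ such that $\pi_N$ satisfies $\LS(C)$ for all $N$.
\item $H(\nu p_t|\pi_N)\le Ce^{-\beta t}H(\nu|\pi_N)$ for all $N$, $\nu$ and $t\ge0$.
\item $\W_2(\nu p_t,\pi_N)\le Ce^{-\beta t}\W_2(\nu,\pi_N)$ for all $N$, $\nu\in\P_2$ and $t\ge0$.
\end{enumerate}
All five hold if the inequality in {\upshape(e)} holds with $\W_1$ in place of $\W_2$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:LSI} is (a)$\Rightarrow$(b).

\emph{(b)$\Rightarrow$(c).} Fix $N$ and take $p=N$. Choose $n$, with $n\tau$ bounded as $\tau\to0$, so that the factor in \eqref{fixedN} is at most $\frac12$. The triangle inequality gives
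\[
\Wu_2(\tilde\pi,\pi_N)\le2\Wu_2(\pi_NQ^n,\pi_Np_{n\tau}).
\]
The right side tends to zero with $\tau$, by convergence of the Euler scheme. The log-Sobolev inequality passes to the limit.

\emph{(c)$\Rightarrow$(d), (e).} The entropy $H(\nu p_t|\pi_N)$ is dissipated at the rate $\pi_N(|\nabla f_t|^2/f_t)$, where $f_t=\d(\nu p_t)/\d\pi_N$. This classical identity does not require reversibility, and it gives (d). For $t\ge1$, (e) follows from \eqref{OV}, (d) and \eqref{logHarnack} for $p_1$. For $t\le1$, it follows from synchronous coupling.

It remains to return to (a). We pass through the inequality
\begin{equation}\label{mixed}
\W_1(\nu p_t,\pi_N)\le Ce^{-\beta t}\W_2(\nu,\pi_N).
\end{equation}
Since $\W_1\le\W_2$, it follows from (e) and also from the $\W_1$ version of (e).

\emph{(d)$\Rightarrow$\eqref{mixed}.} Choose $T\ge1$ so that $p_T$ reduces the entropy by at least one half. For bounded Lipschitz $F$, let $\Lambda(F)=\log\pi_N(e^F)$. The variational formula gives
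\[
\Lambda(p_TF)=\sup_\nu\{\nu p_T(F)-H(\nu|\pi_N)\}
\le\sup_\nu\{\nu p_T(F)-2H(\nu p_T|\pi_N)\}\le2\Lambda(F/2).
\]
Invariance and \eqref{OV} for $\delta_xp_T$ give $\Lambda(F)\le C_T\Lip(F)^2+\Lambda(p_TF)$. We iterate these two bounds. Since $2^k\Lambda(2^{-k}F)\to\pi_N(F)$, we obtain
\[
\Lambda(F)\le\pi_N(F)+2C_T\Lip(F)^2.
\]
By Kantorovich duality and the variational formula, $\Wu_1^2(\nu,\pi_N)\le8C_TH(\nu|\pi_N)$. As $\W_1\le\Wu_1/\sqrt N$, the argument just used for (e) now proves \eqref{mixed}.

\emph{\eqref{mixed}$\Rightarrow$(a).} For $q=1,2$, put $\ell_q(\mu)=\limsup_N\W_q(\mu^{\otimes N},\pi_N)$. Then
\[
|\ell_q(\mu)-\ell_q(\mu')|\le\Wu_q(\mu,\mu')\le\ell_q(\mu)+\ell_q(\mu'),
\]
and \eqref{chaos} and \eqref{mixed} give
\begin{equation}\label{ell}
\ell_1(\mu\bar p_t)\le Ce^{-\beta t}\ell_2(\mu)<\infty.
\end{equation}
Thus $\delta_0\bar p_t$ is Cauchy in $\Wu_1$ as $t\to\infty$. Its limit $\bar\pi$ has a finite fourth moment and satisfies $\ell_1(\bar\pi)=0$. H\"older's inequality and the fourth moment bounds imply $\ell_2(\bar\pi)=0$. Therefore $\ell_q(\mu)=\Wu_q(\mu,\bar\pi)$, and \eqref{ell} is \eqref{stable}.
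\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item For this class of systems, (d)$\Rightarrow$(e) shows that convergence in entropy does supply the metric ergodicity needed in the framework of \cite{YZ}, with the metric $\W_2$.
\item We do not claim that (a)--(e) imply uniform ergodicity in $\W_1$. Nor do we identify the limit of the optimal log-Sobolev constants.
\end{enumerate}
\end{remark}

\subsection{Two classes of stable systems}
\emph{Small interactions.} Under the smallness condition on $K$ in \cite[Theorem 3.5]{YZ}, reflection coupling gives uniform geometric ergodicity in $\W_1$. If Assumption \ref{as} also holds, all our conclusions apply. The regularity that we add to the setting of \cite{YZ} is the bound on $\nabla^2b$.

\emph{Strong rotational interactions.} Let $d=2$ and let $\gamma$ be the standard Gaussian distribution. Take
\[
K=K_0+K_1,\qquad K_0(z)=\frac{\Omega\,z^\perp}{1+|z|^2},\qquad b(z)=-z-K_1*\gamma(z),
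\]
where $\Omega\in\R$ is arbitrary and $K_1\in C_b^2$ satisfies $\|K_1\|_\infty<1$. No symmetry is required of $K_1$, and its derivatives may be large.

Let $\rho_t=\mu\bar p_t$, and let $H_t$ and $I_t$ be its entropy and Fisher information relative to $\gamma$. The field $K_0$ is odd, divergence free and orthogonal to $z$. Hence, as in the work of Gallay and Wayne \cite{GW} on the vorticity equation, it does not contribute to $\d H_t/\d t$. Pinsker's inequality and the Gaussian inequality $2H_t\le I_t$ give
\[
\frac{\d H_t}{\d t}\le-I_t+\|K_1*(\rho_t-\gamma)\|_\infty\sqrt{I_t}\le-2\big(1-\|K_1\|_\infty\big)H_t.
\]
The log-Harnack inequality for the MVP \cite{Wang18} gives $H_1\le C\Wu_2^2(\mu,\gamma)$. With \eqref{OV}, and synchronous coupling for $t\le1$, we obtain \eqref{stable}. So (a)--(e) hold for every $\Omega$.

\section{Conclusion}
For the dissipative systems with bounded smooth interactions considered here, stability of the mean-field equation decides whether the particle system satisfies a uniform log-Sobolev inequality. It decides the same question for the time-discrete random batch method. The proof uses only the transition kernel, so it requires neither reversibility nor a formula for the invariant distribution. The constants pass through finite-time Gronwall estimates and may be large. Sharp constants, singular forces and degenerate noise are not treated.

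\appendix
\section{Additional proofs for Section 3}
We first record a coupling by change of measure, in the spirit of \cite{ATW}. Let $Z$ solve \eqref{euler} with $C^1$, $L$-Lipschitz fields $F_k$. Given $h$ and $m$, put
\[
Z_k'=Z_k+\Big(1-\frac km\Big)h,\qquad
\sqrt{2\tau}\,\psi_k=\tau\big(F_k(Z_k)-F_k(Z_k')\big)-\frac hm.
\]
Then $Z'$ solves \eqref{euler} from $z+h$ with the noises $\xi_k+\psi_k$, and $Z_m'=Z_m$. These noises are independent standard Gaussians under the measure with density
\[
\mathcal E=\exp\Big(-\sum_{k<m}\psi_k\cdot\xi_k-\frac12\sum_{k<m}|\psi_k|^2\Big).
\]
With $t=m\tau$, we have $\sum_k|\psi_k|^2\le\frac t2(L+1/t)^2|h|^2$. Therefore
\begin{equation}\label{girsanov}
\E\,\mathcal E^2\le\exp\Big(\frac t2(L+1/t)^2|h|^2\Big).
\end{equation}
For $t\in[1,2]$, differentiation at $h=0$ gives a centered random variable $\Sigma$, depending only on the first $m$ noises, such that
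\begin{equation}\label{score}
v\cdot\nabla_z\E f(Z_m)=\E[f(Z_m)\Sigma],\qquad\|\Sigma\|_4\le C|v|,
\end{equation}
for all bounded $f$. The construction applies to \eqref{RB} conditionally on the batches.

\begin{proof}[Proof of Lemma \ref{lem:regular}]
Let $G_s=e^{s\Delta}$. Fix $x$. For a batch division $\mathcal D$ with force $B_{\mathcal D}$, put $z_{\mathcal D}=x+\tau B_{\mathcal D}(x)$ and $q(\mathcal D)=G_sf(z_{\mathcal D})$. As in \cite{CCN}, we decompose the entropy of the mixture:
\begin{equation}\label{mixture}
\Ent_{\delta_xQ_s}f\le s\,Q_s\big(|\nabla f|^2/f\big)(x)+\Ent\,q.
\end{equation}
Let $\mathcal D^{jl}$ be obtained by exchanging the labels $j$ and $l$. A uniform division is the image of a uniform permutation. The modified log-Sobolev inequality for random transpositions \cite{GQ} therefore gives, with a universal constant,
\begin{equation}\label{GQ}
\Ent\,q\le\frac CN\sum_{j<l}\E\Big[\big(q(\mathcal D^{jl})-q(\mathcal D)\big)\log\frac{q(\mathcal D^{jl})}{q(\mathcal D)}\Big].
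\end{equation}
The $i$-th block of $h_{jl}=z_{\mathcal D^{jl}}-z_{\mathcal D}$ is bounded by $C\tau(\delta_{ij}+\delta_{il}+a_{ij}+a_{il})$. It follows that
\begin{equation}\label{hjl}
|h_{jl}|\le C\tau,\qquad\frac1N\sum_{j<l}|h_{jl}\cdot u|^2\le C\tau^2|u|^2,\quad\forall u\in\R^{Nd}.
\end{equation}

Fix one term of \eqref{GQ} and set $\vp(r)=\log G_sf(z+rh)$, where $z=z_{\mathcal D}$ and $h=h_{jl}$. For every bounded $\psi\ge0$ that is not almost everywhere zero, $\nabla^2\log G_s\psi\ge-I/(2s)$. Hence $\vp''\ge-1$ for small $\tau$. We claim that
\begin{equation}\label{onedim}
(e^{\vp(1)}-e^{\vp(0)})(\vp(1)-\vp(0))\le4\sup_{r\in[0,1]}e^{\vp(r)}\vp'(r)^2.
\end{equation}
By symmetry, assume $\Theta=\vp(1)-\vp(0)>0$. The left side is at most $e^{\vp(1)}\Theta^2$. If $\Theta>1$, then $\vp'(1)\ge\Theta-\frac12\ge\Theta/2$. If $\Theta\le1$, apply the mean value theorem after the last point at which $\vp=\vp(0)$. This gives a point with $\vp'\ge\Theta$ and $\vp\ge\vp(1)-1$. Both cases prove \eqref{onedim}.

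Let $\psi=|h\cdot\nabla f|^2/f$. Cauchy--Schwarz and the same Hessian bound give
\[
e^{\vp(r)}\vp'(r)^2\le G_s\psi(z+rh)\le e^{1/8}\big(G_s\psi(z)+G_s\psi(z+h)\big).
\]
The two terms have the same expectation, because the exchange preserves the law of $\mathcal D$ and changes $h$ into $-h$. By \eqref{GQ} and \eqref{hjl}, $\Ent\,q\le C\tau^2Q_s(|\nabla f|^2/f)(x)$. So \eqref{mixture} shows that $\delta_xQ_s$ satisfies $\LS(C\tau)$.

Direct differentiation gives $|\nabla Q_sf|\le(1+L\tau)Q_s|\nabla f|$. The first assertion now follows from
\[
\Ent_{\mu Q_s}f=\int\Ent_{\delta_xQ_s}f\,\mu(\d x)+\Ent_\mu(Q_sf).
\]
Iteration gives the first two conditions of \eqref{regular} for $Q^m$. The third follows from \eqref{girsanov} and the conditional Jensen inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fixed}]
Group the steps into blocks of length $m_1=\lceil1/\tau\rceil$, with kernels $R_1,R_2,\dots$, and write $R_{1:j}=R_1\cdots R_j$. The endpoint of a block is a $C$-Lipschitz function of its Gaussian noises. Hence each $\delta_zR_j$ satisfies a Poincar\'e inequality with constant $C$, and its total variance is at most $C$.

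\emph{Step 1: loss of memory.} We adapt the argument of Hairer and Mattingly \cite{HM}. Under synchronous coupling, the distance $r_k$ between two solutions obeys
\[
r_{k+1}^2\le(1-\alpha\tau)r_k^2+2\theta\tau.
\]
So there are $r_*>0$ and $q<1$ such that a block contracts every distance above $r_*$ by the factor $q$. At distances up to $r_*$, use a maximal coupling instead. By \eqref{girsanov}, it succeeds with probability at least some $\ep_0>0$. By the variance bound, the expected distance afterwards is at most some $C_0$.

The cost $\mathbf 1_{\{z\ne z'\}}+\ep_0|z-z'|/(2C_0)$ therefore contracts in expectation by a fixed factor in every block. For $|f|\le1$, the function $f_j=R_2\cdots R_jf$ thus satisfies
\[
|f_j(z)-f_j(z')|\le Ce^{-cj}(1+|z-z'|).
\]
In particular, $\Var_{\delta_zR_1}f_j\le Ce^{-2cj}$.

\emph{Step 2: the gradient bound.} Let $\Sigma$ be given by \eqref{score} for the first block, and put $\Sigma_j=\E[\Sigma|Z_{jm_1}]$. For $|f|\le1$, Step 1 gives
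\[
|\E[f(Z_{jm_1})\Sigma_j]|=|\E[f_j(Z_{m_1})\Sigma]|\le Ce^{-cj}|v|.
\]
Thus $\|\Sigma_j\|_1\le Ce^{-cj}|v|$. Interpolation with $\|\Sigma_j\|_4\le C|v|$ gives $\|\Sigma_j\|_2\le Ce^{-cj/3}|v|$. After renaming $c$,
\begin{equation}\label{reverse}
|\nabla R_{1:j}f(z)|^2\le Ce^{-cj}\Var_{\delta_zR_{1:j}}f.
\end{equation}

Let $\kappa_j$ be the least constant for which $|\nabla R_{1:j}f|^2\le\kappa_jR_{1:j}|\nabla f|^2$ holds for all $f\in C_b^1$ and all admissible sequences $(F_k)$. It is finite, and $\kappa_0=1$. Decomposing the variance block by block gives
\[
\Var_{\delta_zR_{1:j}}f\le C\Big(\sum_{l<j}\kappa_l\Big)R_{1:j}|\nabla f|^2(z).
\]
With \eqref{reverse}, this yields $\kappa_j\le Ce^{-cj}\sum_{l<j}\kappa_l$. Hence $\sum_l\kappa_l\le\prod_j(1+Ce^{-cj})<\infty$, and so $\kappa_j\le Ce^{-cj}$. An incomplete block costs only a constant factor. The kernel $R^{k,n}$ from step $k$ to step $n$ therefore satisfies
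\[
|\nabla R^{k,n}f|\le Ce^{-c(n-k)\tau}\big(R^{k,n}|\nabla f|^2\big)^{1/2}.
\]

\emph{Step 3: the forcing.} Variation of constants in \eqref{tangent} gives
\[
\E[\zeta_n\cdot\nabla f(Z_n)]=v\cdot\nabla R^{0,n}f(z)+\tau\sum_{k<n}\E\big[\phi_k(Z_k)\cdot\nabla R^{k+1,n}f(Z_{k+1})\big],
\]
and \eqref{forced} follows. For \eqref{twochains}, interpolate the initial points and the fields linearly. The interpolated fields are admissible, and the derivative solves \eqref{tangent} with $v=z'-z$ and $\phi_k=F_k'-F_k$. Now apply \eqref{forced} and \eqref{dual}.
\end{proof}

The next two proofs share an averaging estimate. Let $U^1,\dots,U^N$ be independent random elements, independent of the batches. Let $\tilde U$ be an independent copy, with expectation $\tilde\E$. Suppose that $\|\Psi_k(U^i,\tilde U^j)\|_2\le u_i+u_j$ for all $i,j,k$, and that $\frac1N\sum_ju_j^2\le4u_i^2$ for all $i$. Then, for $n\le m$,
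\begin{equation}\label{average}
\bigg\|\tau\sum_{k<n}\Big(\sum_ja_{ij}^k\Psi_k(U^i,U^j)-\frac1N\sum_j\tilde\E\Psi_k(U^i,\tilde U^j)\Big)\bigg\|_2\le C_T\eta\,u_i.
\end{equation}
To see this, first replace $a^k_{ij}$ by its mean. Given $U$, the errors are centered and independent in $k$, so by \eqref{jensen} they contribute $C_T\sqrt\tau\,u_i$. Next replace each $\Psi_k(U^i,U^j)$, $j\ne i$, by its conditional mean given $U^i$. These errors are conditionally independent in $j$ and contribute $C_Tu_i/\sqrt N$. Finally, replacing the average over $j\ne i$ by the average over all $j$ contributes $C_Tu_i/N$.

\begin{proof}[Proof of Lemma \ref{lem:position}]
Realize $\sqrt\tau\,\xi_k^j$ as the increments of independent Wiener processes $W^j$. Independently of these, choose a uniform index $J$ and $\bar X_0\sim\mu$ with $\|x^J-\bar X_0\|_2=\Wu_2(\mu_x,\mu)$. Let $\bar X$ solve \eqref{MVP} driven by $W^J$.

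The increments of $\bar X$ within one time step have $L^2$ norm at most $C_T\sqrt\tau\,(1+\Wu_2(\mu,\bar\pi))$. The same bound then holds for the increments of $K*(\mu\bar p_t)$ in the supremum norm. Gronwall's inequality gives
\begin{equation}\label{ZJ}
\big\|Z^J_{\lfloor t/\tau\rfloor}-\bar X_t\big\|_2\le C_T\varrho,\qquad t\le m\tau.
\end{equation}
In particular, $\hat\mu_k=\frac1N\sum_j\Law Z_k^j$ satisfies $\|K*(\hat\mu_k-\mu\bar p_{k\tau})\|_\infty\le C_T\varrho$.

Now condition on $\xi^i$. The reference particles remain independent, and $K*\hat\mu_k$ changes by at most $2\|K\|_\infty/N$. Subtract \eqref{ref} from \eqref{RB}, and apply \eqref{average} with $\Psi_k=K(Z_k^j-Z_k^l)$ and constant weights. Since $a^k$ is independent of $(Y_k,Z_k)$, \eqref{jensen} applies to the Lipschitz terms. In the conditional $L^2$ norm we obtain
\[
\max_j\|Y_n^j-Z_n^j\|_2\le C\tau\sum_{k<n}\max_j\|Y_k^j-Z_k^j\|_2+C_T\varrho.
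\]
Gronwall's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tangent}]
Use $J$ and $\bar X$ from the preceding proof. Now $\mu=\bar\pi$, so $\bar X$ is stationary and $\varrho=g(x)+\eta$. Note that $\|u_J\|_2\le2\bar v\le2u_i$ for every $i$.

\emph{Step 1: the mean-field response.} Let $\bar X^s$ solve \eqref{MVP} from $\bar X_0+sv^J$, with the same Wiener process. Put $\bar b=b+K*\bar\pi$. As $v^J$ is bounded, Taylor's formula and Gronwall's inequality give $\bar X_t^s=\bar X_t+s\bar\zeta_t+O(s^2)$ in $L^\infty$, where $\bar\zeta_0=v^J$ and
\[
\frac{\d\bar\zeta_t}{\d t}=\nabla\bar b(\bar X_t)\bar\zeta_t+\bar\phi_t(\bar X_t),\qquad
\bar\phi_t(z)=-\E\big[\nabla K(z-\bar X_t)\bar\zeta_t\big].
\]
Thus $\bar\phi_t$ is the derivative of $K*\Law(\bar X_t^s)$ at $s=0$. Since $\Wu_2(\Law\bar X_0^s,\bar\pi)\le|s|\bar v$, stability gives
\[
\|\bar\phi_t\|_\infty\le Ce^{-\beta t}\bar v.
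\]
Set $\phi_k=\bar\phi_{k\tau}$. Gronwall's inequality gives $|\zeta_k^i|\le C_Tu_i$ and $|\bar\zeta_t|\le C_Tu_J$. The formula for $\bar\phi_t$ then implies
\[
\|\nabla\bar\phi_t\|_\infty\le C_T\bar v,\qquad\|\bar\phi_t-\bar\phi_{t'}\|_\infty\le C_T\bar v\,|t-t'|^{1/2}.
\]

\emph{Step 2: consistency.} These bounds and a pathwise use of Gronwall's inequality yield
\[
|\zeta_k^J-\bar\zeta_{k\tau}|\le C_Tu_J\Big(\sqrt\tau+\int_0^{m\tau}\big|Z^J_{\lfloor t/\tau\rfloor}-\bar X_t\big|\,\d t\Big).
\]
By \eqref{ZJ} and Cauchy--Schwarz, the expectation of the right side is at most $C_T\varrho\bar v$. Using \eqref{ZJ} once more, we get
\begin{equation}\label{consistent}
\begin{aligned}
\Big\|\phi_k+\frac1N\sum_j\E\big[\nabla K(\cdot-Z_k^j)\zeta_k^j\big]\Big\|_\infty&\le C_T\varrho\bar v,\\
\|\nabla K*(\hat\mu_k-\bar\pi)\|_\infty&\le C_T\varrho.
\end{aligned}
\end{equation}

\emph{Step 3: comparison.} We have $V_{k+1}=V_k+\tau\nabla B_k(Y_k)V_k$, where
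\[
(\nabla B_k(y)w)^i=\nabla b(y^i)w^i+\sum_ja_{ij}^k\nabla K(y^i-y^j)(w^i-w^j).
\]
Hence $V_n^i-\zeta_n^i=\tau\sum_{k<n}(\mathrm I_k^i+\mathrm{II}_k^i+\mathrm{III}_k^i)$, with
\begin{align*}
\mathrm I_k^i&=\big(\nabla B_k(Y_k)(V_k-\zeta_k)\big)^i,\\
\mathrm{II}_k^i&=\big((\nabla B_k(Y_k)-\nabla B_k(Z_k))\zeta_k\big)^i,\\
\mathrm{III}_k^i&=\sum_ja_{ij}^k\nabla K(Z_k^i-Z_k^j)(\zeta_k^i-\zeta_k^j)-(\nabla K*\bar\pi)(Z_k^i)\zeta_k^i-\phi_k(Z_k^i).
\end{align*}
Let $e_k=\max_i\|V_k^i-\zeta_k^i\|_2/u_i$. By \eqref{jensen}, $\|\mathrm I_k^i\|_2\le Cu_ie_k$. The bounds on the second derivatives, \eqref{jensen} and Lemma \ref{lem:position} give $\|\mathrm{II}_k^i\|_2\le C_T\varrho u_i$. Finally, \eqref{average} with $U^j=(Z^j,\zeta^j)$ and \eqref{consistent} give
\[
\Big\|\tau\sum_{k<n}\mathrm{III}_k^i\Big\|_2\le C_T\varrho u_i.
\]
Therefore $e_n\le C\tau\sum_{k<n}e_k+C_T\varrho$, and the lemma follows.
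\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
Start $Y$ at $y$. Construct $Y'$ from $y+h$, together with $\mathcal E$, by the change of measure above over $m_1$ steps. Let $\mathcal J$ and $\mathcal J'$ be the time-ordered products of the matrices $I+\tau\nabla B_k$ along $Y$ and $Y'$. Then
\[
\nabla_iF(y+h)-\nabla_iF(y)=\E\sum_j(\mathcal E\mathcal J'_{ji}-\mathcal J_{ji})^\top\nabla_jf(Y_{m_1}).
\]
The $(j,l)$ block of $\nabla B_k$ has supremum norm and Lipschitz constant at most $C_1(\delta_{jl}+a_{jl}^k)$. Also $|Y_k'-Y_k|\le|h|$. Let $M$ be the time-ordered product of the $N\times N$ matrices $I+2C_1\tau(I+a^k)$, $k<m_1$. Expanding the products and telescoping their difference gives
\[
|\mathcal J'_{ji}|\le M_{ji},\qquad|\mathcal J'_{ji}-\mathcal J_{ji}|\le|h|M_{ji}.
\]
All row and column sums of $M$ are at most $C$. Define $\Gamma_i(y)=\E\sum_jM_{ji}|\nabla_jf(Y_{m_1})|^2$. The row sums give the bound on $\sum_i\Gamma_i$. The column sums and Cauchy--Schwarz give
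\[
|\nabla_iF(y+h)-\nabla_iF(y)|\le C\big(\|\mathcal E-1\|_2+|h|\big)\Gamma_i(y)^{1/2}.
\]
By \eqref{girsanov}, $\|\mathcal E-1\|_2^2\le e^{C|h|^2}-1$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sampling}]
(1) By Theorem \ref{thm:LSI} and Lemma \ref{lem:regular}, $\tilde\pi Q_s$ satisfies $\LS(C)$ for $s\in[\tau/2,\tau]$. Both $\nu Q_s$ and $\tilde\pi Q_s$ solve the heat equation in $s$. As in \cite{VW}, their relative entropy is dissipated by their relative Fisher information. Therefore
\[
H(\nu Q|\tilde\pi)\le e^{-\tau/(2C)}H(\nu Q_{\tau/2}|\tilde\pi Q_{\tau/2})\le e^{-\tau/(2C)}H(\nu|\tilde\pi).
\]
Iteration proves the first bound. The second follows by applying \eqref{logHarnack} to the first $m_1$ steps.

(2) For $n\tau\ge1$, the first bound follows from (1) and \eqref{OV}. For $n\tau<1$, use synchronous coupling. Now choose $m$, with $1\le m\tau\le C$, so that $P=Q^m$ halves the distance to $\tilde\pi$. The strong error estimate \cite[Theorem 3.3]{YZ} gives $\W_2(\nu p_{m\tau},\nu Q^m)\le C\sqrt\tau$ whenever the one-particle fourth moments of $\nu$ are bounded by a constant. Taking $\nu=\pi_N$, we find
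\[
\W_2(\pi_N,\tilde\pi)\le C\sqrt\tau+\tfrac12\W_2(\pi_N,\tilde\pi).
\]

(3) We use Marton's conditioning argument \cite{Marton}. Let $E$ be the event that $\frac1n\sum_{k<n}F(Y_k)-\tilde\pi(F)\ge r$. Assume $\mathbb P(E)>0$, and put $H_E=-\log\mathbb P(E)$. This is the relative entropy of the conditioned path law. Let $\nu_k$ be its marginals and $w_k=\Wu_2(\nu_k,\tilde\pi)$.

For $0\le l<m$, apply the chain rule for entropy to $(Y_{l+jm})_{j\ge0}$. Together with \eqref{OV} for $\tilde\pi$ and for each $P_x$, it gives
\[
w_l^2+\sum_{j\ge0}\Wu_2^2(\nu_{l+(j+1)m},\nu_{l+jm}P)\le CH_E.
\]
Since $w_{k+m}\le\frac12w_k+\Wu_2(\nu_{k+m},\nu_kP)$, we obtain $\sum_jw_{l+jm}^2\le CH_E$. Summing over $l$ yields
\[
nr\le N^{-1/2}\sum_{k<n}w_k\le\big(CnmH_E/N\big)^{1/2}.
\]
As $m\le C/\tau$, it follows that $H_E\ge Nn\tau r^2/C$. The same argument applies to $-F$. Finally, $|\tilde\pi(F)-\pi_N(F)|\le C\sqrt\tau$ by (2).
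\end{proof}

\begin{thebibliography}{99}
\bibitem{JLL} S. Jin, L. Li and J.-G. Liu. Random batch methods (RBM) for interacting particle systems. \emph{J. Comput. Phys.}, 400:108877, 2020.
\bibitem{YZ} X. Ye and Z. Zhou. Error analysis of time-discrete random batch method for interacting particle systems and associated mean-field limits. arXiv:2206.02166, 2022.
\bibitem{Eberle} A. Eberle. Reflection couplings and contraction rates for diffusions. \emph{Probab. Theory Related Fields}, 166:851--886, 2016.
\bibitem{OV} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173:361--400, 2000.
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{SZ} D. W. Stroock and B. Zegarlinski. The equivalence of the logarithmic Sobolev inequality and the Dobrushin--Shlosman mixing condition. \emph{Comm. Math. Phys.}, 144:303--323, 1992.
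\bibitem{Malrieu} F. Malrieu. Logarithmic Sobolev inequalities for some nonlinear PDE's. \emph{Stochastic Process. Appl.}, 95:109--132, 2001.
\bibitem{GLWZ} A. Guillin, W. Liu, L. Wu and C. Zhang. Uniform Poincar\'e and logarithmic Sobolev inequalities for mean field particle systems. \emph{Ann. Appl. Probab.}, 32:1590--1614, 2022.
\bibitem{SW} S. Wang. Uniform log-Sobolev inequalities for mean field particles with flat-convex energy. Preprint, 2024.
\bibitem{CNZ} S. Chewi, A. Nitanda and M. S. Zhang. Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. Preprint, 2024.
\bibitem{BBD} R. Bauerschmidt, T. Bodineau and B. Dagallier. A criterion on the free energy for log-Sobolev inequalities in mean-field particle systems. arXiv:2503.24372, 2025.
\bibitem{DGPS} M. G. Delgadino, R. S. Gvalani, G. A. Pavliotis and S. A. Smith. Phase transitions, logarithmic Sobolev inequalities, and uniform-in-time propagation of chaos for weakly interacting diffusions. \emph{Comm. Math. Phys.}, 401:275--323, 2023.
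\bibitem{M26} P. Monmarch\'e. Equivalence between $N$-particle log-Sobolev inequalities and non-linear {\L}ojasiewicz inequalities for a class of mean field systems. arXiv:2609.06574, 2026.
\bibitem{MFL} The mean-field limit of the log Sobolev constant. Preprint, arXiv:2612.41399.
\bibitem{M23} P. Monmarch\'e. Wasserstein contraction and Poincar\'e inequalities for elliptic diffusions with high diffusivity. \emph{Ann. H. Lebesgue}, 6, 2023.
\bibitem{LMM} L. Liu, M. B. Majka and P. Monmarch\'e. $L^2$-Wasserstein contraction for Euler schemes of elliptic diffusions and interacting particle systems. \emph{Stochastic Process. Appl.}, 179, 2025.
\bibitem{MW} P. Monmarch\'e and S. Wang. Logarithmic Sobolev inequalities for non-equilibrium steady states. arXiv:2309.07858, 2023.
\bibitem{Lu} J. Lu. Log-Sobolev inequalities for boundary-driven anharmonic chains. arXiv:2607.13953, 2026.
\bibitem{DT} F. Delarue and A. Tse. Uniform in time weak propagation of chaos on the torus. Preprint, 2021.
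\bibitem{JLYZ} S. Jin, L. Li, X. Ye and Z. Zhou. Ergodicity and long-time behavior of the random batch method for interacting particle systems. arXiv:2202.04952, 2022.
\bibitem{HJL} Z. Huang, S. Jin and L. Li. Mean field error estimate of the random batch method for large interacting particle system. arXiv:2403.08336, 2024.
\bibitem{Marton} K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Ann. Probab.}, 24:857--866, 1996.
\bibitem{DGW} H. Djellout, A. Guillin and L. Wu. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. \emph{Ann. Probab.}, 32:2702--2732, 2004.
\bibitem{Wang97} F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probab. Theory Related Fields}, 109:417--424, 1997.
\bibitem{Kuwada} K. Kuwada. Duality on gradient estimates and Wasserstein controls. \emph{J. Funct. Anal.}, 258:3758--3774, 2010.
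\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.
\bibitem{Sznitman} A.-S. Sznitman. Topics in propagation of chaos. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, pages 165--251. Springer, 1991.
\bibitem{GW} T. Gallay and C. E. Wayne. Global stability of vortex solutions of the two-dimensional Navier--Stokes equation. \emph{Comm. Math. Phys.}, 255:97--129, 2005.
\bibitem{Wang18} F.-Y. Wang. Distribution dependent SDEs for Landau type equations. \emph{Stochastic Process. Appl.}, 128:595--621, 2018.
\bibitem{ATW} M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.}, 130:223--233, 2006.
\bibitem{CCN} H.-B. Chen, S. Chewi and J. Niles-Weed. Dimension-free log-Sobolev inequalities for mixture distributions. \emph{J. Funct. Anal.}, 281:109236, 2021.
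\bibitem{GQ} F. Gao and J. Quastel. Exponential decay of entropy in the random transposition and Bernoulli--Laplace models. \emph{Ann. Appl. Probab.}, 13:1591--1600, 2003.
\bibitem{HM} M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, pages 109--117. Springer, 2011.
\bibitem{VW} S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. In \emph{Advances in Neural Information Processing Systems 32}, 2019.
\end{thebibliography}
\end{document}
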